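# Minimax Degrees of Freedom in Low Rank Tensor Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether counting free parameters measures the complexity of a low rank model when all estimators are allowed. For arrays with three or more indices it does not, and we find the quantity that replaces it. For an $m\times\cdots\times m$ tensor of order $d\ge3$ and CP rank at most $K=o(m)$, observed in Gaussian noise of variance $\tau^2$, the minimax squared error is $(c_d+o(1))\,dmK\tau^2$, where
$$c_d=\min_{0<q<1}\frac{-\log(1-q)-q}{q^d}.$$
Parameter counting predicts the constant one, whereas $c_3\approx1.456$ and $c_d\sim\log d$. For the Tucker model with growing ranks and a small core, we obtain the exact constant for arbitrary proportions among the dimensions. No condition is placed on signal strength, conditioning or incoherence. The proofs rest on a mutual information formula, valid for arbitrary cores and all sublinear ranks, and on an inequality that identifies the hardest core.

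**Keywords:** CP decomposition, degrees of freedom, minimax risk, mutual information, reduced rank regression, Tucker decomposition.

## 1 Introduction

Low rank models are a standard way to summarize data arranged in two or more directions (see, e.g., Kolda and Bader, 2009). Their size is usually reported as a number of free parameters, and this number enters the criteria used to compare them (see, e.g., Zhou, Li and Zhu, 2013). The practice comes from linear models. There the number of parameters is both the degrees of freedom of least squares and the minimax risk in units of the noise variance.

Yuan (2011) showed that the first interpretation fails for low rank matrices. The count is too small for the rank constrained estimator and too large for nuclear norm penalization; see also Mukherjee et al. (2015) and Hansen (2017). This raises the question of whether the fault lies with those estimators or with the count itself.

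For matrices, the evidence favors the count. Donoho and Gavish (2014) showed that it is asymptotically a lower bound for the minimax risk. At fixed rank, the asymptotic loss of the shrinkage rule of Gavish and Donoho (2017) does not exceed it. For tensors, the count is known to give the minimax rate up to unspecified constants (Zhang and Xia, 2018; Han, Willett and Zhang, 2022).

We show that for tensors the count itself is wrong, and we compute the correct value. For a cubic three-way array, every estimator has a worst case risk that asymptotically exceeds the count by at least 45%. The same factor $c_3$ is exact at every CP rank of smaller order than the side length.

The closest earlier results are Bayesian. Limits of the mutual information for specified priors were obtained by Lesieur et al. (2017) and Barbier, Macris and Miolane (2017), and for general interactions of fixed rank by Chen, Mourrat and Xia (2022). The number $c_d$ is known as the squared critical inverse temperature of the spherical $d$-spin glass (Crisanti and Sommers, 1992). It is also the squared detection threshold for a symmetric rank one spike (Jagannath, Lopatto and Miolane, 2020), so its appearance at rank one is to be expected.

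Those results do not bound the risk over a whole model. That requires control of all configurations of the components, including nearly collinear ones and ones of unbounded strength, while their number grows. Our two main steps address this. One extends the variational formula for the mutual information to all sublinear ranks, uniformly over cores. The other shows that no core is harder than an explicit one.

Section 2 states the minimax results. Section 3 treats tensor response regression and states the information formula. Section 4 contains the proofs.

## 2 Canonical Low Rank Tensor Estimation

Fix $d\ge3$. We observe $Y=M+E\in\mathbb R^{m_1\times\cdots\times m_d}$, where the entries of $E$ are independent $\mathrm N(0,\tau^2)$ and $\tau$ is known. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_*$ for the nuclear norm.

### 2.1 Degrees of Freedom of a Model

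For a set $\Theta$ of tensors, define
$$\mathrm{df}(\Theta)=\frac1{\tau^2}\inf_{\hat M}\sup_{M\in\Theta}\mathbb E\|\hat M-M\|^2 .$$
This is the dimension when $\Theta$ is a linear space, and it does not depend on $\tau$ when $\Theta$ is a cone.

The definition is tied to the covariance form of degrees of freedom used by Efron (2004) and Yuan (2011). The Jacobian of a posterior mean is the posterior covariance divided by $\tau^2$. Hence the degrees of freedom of a Bayes rule, averaged over its prior, equal its Bayes risk divided by $\tau^2$. By the minimax theorem, $\mathrm{df}(\Theta)$ is the supremum of this average over priors on $\Theta$.

Our results involve the functions
$$\psi(x)=-\log(1-x)-x,\qquad w_j(q)=\frac{\psi(q_j)}{q_1\cdots q_d},\quad q\in(0,1)^d .$$
For $\alpha\in(0,\infty)^d$, put
$$T(\alpha)=\min_q\sum_{j=1}^d\alpha_jw_j(q),\qquad \Psi(\alpha)=\min_q\sum_{j=1}^d\alpha_j\max\{1,w_j(q)\}.\tag{1}$$
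Since $\psi(x)/x^d\ge 1/(2x)+1/3+x/4\ge13/12$,
$$\prod_j w_j(q)=\prod_j\frac{\psi(q_j)}{q_j^d}\ge c_d^{\,d}>1.\tag{2}$$
The product diverges at the boundary of $(0,1)^d$, so both minima are attained. Using (2), and taking equal $q_j$ for the upper bound, we get
$$\sum_j\alpha_j<\Psi(\alpha)\le c_d\sum_j\alpha_j .$$
When the $\alpha_j$ are equal, the arithmetic–geometric mean inequality gives $T(\alpha)=\Psi(\alpha)=c_d\sum_j\alpha_j$.

### 2.2 The CP Model and Its Degrees of Freedom

Let $\Theta^{\rm CP}(K)$ consist of all sums of $K$ tensors of the form $\mathbf u_1\otimes\cdots\otimes\mathbf u_d$. Put $\alpha_j=m_jK$ and $D=\sum_j\alpha_j$. The number of free parameters is $K(\sum_jm_j-d+1)=(1+o(1))D$.

**Theorem 1** *Suppose that $1\le K=o(\min_jm_j)$. Then*
$$T(\alpha)-o(D)\le\mathrm{df}(\Theta^{\rm CP}(K))\le\Psi(\alpha)+o(D).$$
*We have $T(\alpha)=\Psi(\alpha)$ whenever*
$$\max_jm_j\le c_d\,(m_1\cdots m_d)^{1/d}.\tag{3}$$
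*In particular, if $m_1=\cdots=m_d=m$, then*
$$\mathrm{df}(\Theta^{\rm CP}(K))=(c_d+o(1))\,dmK.$$

The first values are $c_3\approx1.456$, $c_4\approx1.976$ and $c_5\approx2.348$.

The lower bound comes from $K$ orthogonal components of equal strength and random orientation. Their total energy can be almost $T(\alpha)\tau^2$ while no estimator does appreciably better than zero. Under (3), the theorem therefore gives the same value for orthogonally decomposable tensors. Allowing arbitrary collinearity among the factors costs nothing to first order.

### 2.3 The Tucker Model and Its Degrees of Freedom

Let $\Theta^{\rm Tucker}(K_1,\ldots,K_d)$ consist of the tensors whose mode $j$ unfolding has rank at most $K_j$ for each $j$. Now put $\alpha_j=m_jK_j$ and $D=\sum_j\alpha_j$. The usual parameter count is $\prod_jK_j+\sum_jK_j(m_j-K_j)$.

**Theorem 2** *Suppose that $\max_jK_j/m_j\to0$ and $K_1\cdots K_d=o(D)$. Then*
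$$\mathrm{df}(\Theta^{\rm Tucker}(K_1,\ldots,K_d))\le(1+o(1))\,\Psi(m_1K_1,\ldots,m_dK_d).$$
*Equality holds in each of the following cases:*

*(a) $\min_jK_j\to\infty$ and $\max_jK_j^2=o(K_1\cdots K_d)$;*

*(b) the $K_j$ are equal, bounded or not, and (3) holds.*

For example, case (a) covers three-way arrays with $m_j\asymp m$, $K_j\asymp K$ and $1\ll K\ll\sqrt m$, in any proportions.

Formula (1) assigns a price $\max\{1,w_j\}$ to each parameter of mode $j$. It also shows why matrices are special. If $d=2$, taking $q_1=q_2$ small makes both prices equal to one, and $\Psi$ reduces to the parameter count. For $d\ge3$, inequality (2) rules this out.

These results are asymptotic and place no limit on computation. The estimator behind the upper bounds is not a polynomial time procedure; see Zhang and Xia (2018) for evidence of a computational barrier. We do not determine the constant for CP ranks comparable to the dimensions, for CP shapes with $T<\Psi$, or for Tucker cores of size comparable to $D$.

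## 3 Related Low Rank Estimation Problems

### 3.1 Reduced Rank Regression with a Tensor Response

Suppose that $Y=(X\otimes\mathbf I\otimes\cdots\otimes\mathbf I)M+E$, where $X$ is a fixed design matrix of full column rank $m_1$. The loss is the prediction error $\|(X\otimes\mathbf I\otimes\cdots\otimes\mathbf I)(\hat M-M)\|^2$.

**Corollary 3** *Theorems 1 and 2 hold for the minimax prediction risk divided by $\tau^2$, for every such design.*

### 3.2 Random Factors and Mutual Information

Let $k_j\ge0$ and $1\le K_j\le n_j$, and fix a core $C\in\bigotimes_j\mathbb R^{k_j+K_j}$. Let $U_1,\ldots,U_d$ be independent, with $U_j$ uniform among $n_j\times K_j$ matrices with orthonormal columns. Define
$$\theta_C=\Big(\bigotimes_j(\mathbf I_{k_j}\oplus U_j)\Big)C .$$
In mode $j$, there are thus $k_j$ known and $K_j$ unknown directions. For $Q=(Q_1,\ldots,Q_d)$, with $Q_j$ of size $K_j\times K_j$, write
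$$H(Q)=\Big\langle C,\Big(\bigotimes_j(\mathbf I_{k_j}\oplus Q_j)\Big)C\Big\rangle,\qquad \Omega(Q)=\sum_jn_j\operatorname{tr}\psi(Q_j).$$
The function $\Omega$, and every optimization over $Q$, is restricted to $0\preceq Q_j\prec\mathbf I$.

**Theorem 4** *Let $\rho=\max_jK_j/n_j$ and let $Z$ be a standard Gaussian tensor independent of $\theta_C$. There is a constant $\kappa$, depending only on $d$, such that for every core $C$,*
$$\Big|\,2I(\theta_C;\theta_C+Z)-\min_Q\big\{\|C\|^2-H(Q)+\Omega(Q)\big\}\Big|\le\kappa\rho^{1/6}\Big(\|C\|^2+\sum_jn_jK_j\Big).$$

At fixed rank this is a formula of the type proved by Chen, Mourrat and Xia (2022). Slowly growing ranks were treated for matrix models by Reeves (2020) and Barbier, Ko and Rahman (2024).

Our proof borrows the Hamilton–Jacobi viewpoint of Mourrat (2020), the use of convexity from Chen, Mourrat and Xia (2022), and the adaptive interpolation of Barbier and Macris (2019). It also needs concentration of overlap matrices, studied at fixed rank by Barbier (2021). We prove this in a nuclear norm weighted by the core. We also choose an order preserving interpolation, so that one scalar perturbation suffices however large the ranks are.

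## 4 Proofs

We take $\tau=1$. The letter $\kappa$ denotes constants depending only on $d$. Theorem 4 is used in Sections 4.2 and 4.3 and is proved independently in Section 4.5.

### 4.1 Auxiliary Results

For a square integrable random vector $X$, let $J_X(t)=2I(X;\sqrt tX+Z)$. Let $\mathrm{mmse}_X(t)$ be the Bayes risk for estimating $X$ from $\sqrt tX+Z$. Then $J_X'=\mathrm{mmse}_X$ (Guo, Shamai and Verdú, 2005), and this derivative is nonincreasing and at most $\mathbb E\|X\|^2$.

**Lemma 5** *If $\mathbb E\|X\|^2,\mathbb E\|X'\|^2\le b$ and $\mathbb E\|X-X'\|^2\le\gamma^2b$, then $|J_X(t)-J_{X'}(t)|\le3\gamma b$ for $t\le1$.*

*Proof.* By scaling, take $t=1$. The claim is trivial if $\gamma>1/2$. Otherwise, realize $X+Z$ as the sum of $X'+\sqrt{1-\gamma}\,Z_1$ and $X-X'+\sqrt\gamma\,Z_2$. These are independent given $(X,X')$, so data processing gives
$$J_X(1)\le J_{X'}\Big(\frac1{1-\gamma}\Big)+J_{X-X'}\Big(\frac1\gamma\Big)\le J_{X'}(1)+2\gamma b+\gamma b .$$
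Now exchange $X$ and $X'$. ∎

The next lemma follows a classical argument of Dudley (1978).

**Lemma 6** *Suppose a cone is the image of a polynomial map of degree at most $d+1$ in $r$ variables. For $0<\gamma\le1$, its intersection with the unit ball has a $\gamma$-net of log-cardinality at most $\kappa r\log(2/\gamma)$.*

*Proof.* Take $N$ unit vectors of the cone at mutual distances at least $\gamma$. A uniformly random hyperplane through zero separates a given pair with probability at least $\gamma/\pi$. Hence some $n=r+\lceil2\pi\gamma^{-1}\log N\rceil$ hyperplanes give the vectors distinct patterns of nonzero signs.

By Warren (1968), $n\ge r$ polynomials of degree at most $d+1$ in $r$ variables have at most $(4e(d+1)n/r)^r$ such patterns. Thus $x=r^{-1}\log N$ satisfies $e^x\le\kappa(1+x/\gamma)$, which gives $x\le\kappa\log(2/\gamma)$. A grid of radii completes the proof. ∎

We shall use the decreasing function
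$$g(x)=\frac{(1-x)\psi(x)}{x^2}=\frac12-\sum_{l\ge1}\frac{x^l}{(l+1)(l+2)} .$$

**Lemma 7** *(i) A minimizer $p$ in the definition of $\Psi(\alpha)$ has $w_j(p)\ge1$ for all $j$. Moreover, there are $s_j\in(0,1]$ with*
$$\Psi(\alpha)=T(s_1\alpha_1,\ldots,s_d\alpha_d)+\sum_j(1-s_j)\alpha_j .$$
*(ii) If $\max_j\alpha_j\le c_d(\alpha_1\cdots\alpha_d)^{1/d}$, then $\Psi(\alpha)=T(\alpha)$.*

*Proof.* (i) In the variables $x_j=\log q_j$, each $w_j$ is a positive combination of exponentials of linear functions, and so is convex. At $p$ we therefore have $\sum_js_j\alpha_j\nabla w_j=0$ for some $s_j\in[0,1]$, with $s_j=1$ if $w_j>1$ and $s_j=0$ if $w_j<1$.

By (2), some $s_i$ equals one. If $s_j=0$, the $j$th coordinate of the gradient would be $-\sum_{i\ne j}s_i\alpha_iw_i<0$, a contradiction. So every $s_j>0$ and every $w_j\ge1$. By convexity, $p$ minimizes $\sum_js_j\alpha_jw_j$. The identity follows because $w_j=1$ whenever $s_j<1$.

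(ii) At a minimizer $p$ for $T$, stationarity reads $\alpha_jp_j^2/(1-p_j)=T(\alpha)\,p_1\cdots p_d$. Hence $\alpha_jw_j=T(\alpha)g(p_j)$ and $\sum_jg(p_j)=1$. The index with the largest $\alpha_j$ has the smallest $p_j$, the smallest $w_j$, and $g(p_j)\ge1/d$. By (2), $T(\alpha)\ge dc_d(\alpha_1\cdots\alpha_d)^{1/d}$. Thus
$$\min_jw_j\ge \frac{T(\alpha)}{d\max_j\alpha_j}\ge1,$$
and the two minima in (1) agree. ∎

The next inequality is what identifies the hardest core. Write $[q]=q_1\cdots q_d$, and let $\vee$ and $\wedge$ denote coordinatewise maximum and minimum.

**Lemma 8** *Let $p\in(0,1)^d$ satisfy $w_j(p)\ge1$ for all $j$. Put $a=1/[p]$ and $\varphi_j(x)=a\,\psi(x\wedge p_j)(1-x)/x^2$, with $\varphi_j(0)=a/2$. Then for all $q\in[0,1]^d$,*
$$1-[q]\le a\big([q\vee p]-[q]\big)+[q]\sum_j\varphi_j(q_j).\tag{4}$$

*Proof.* Let $\mu(z)=\int_0^1z^s\,ds=(1-z)/\log(1/z)$. We first show that for $u,z\in(0,1)$,
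$$z\le\psi(u)\quad\Longrightarrow\quad\mu(z)\le y\,\mu(u),\qquad\text{where } y=\psi(u)/u^2 .\tag{5}$$
There are three cases.

- If $y\ge1$, then $\mu(z)\le\int_0^1y^su^{2s}\,ds\le y\mu(u)$.
- Suppose $y<1$ and $u\ge1/6$. Write $y=1/2+uv$, where $v\ge1/3+u/4$. Then $v(4v-u)\ge4/9+u/3\ge1/2$, so $\sqrt y\le2v$. Therefore $\sqrt z\le u\sqrt y\le\min\{u,2y-1\}$, and $\mu(z)=\mu(\sqrt z)(1+\sqrt z)/2\le y\mu(u)$.
- Suppose $u<1/6$, and put $\ell=\log(1/u)$. Here $y\le3/5$, $g(u)\ge5/12$ and $1-2g(u)\le2u/5$. Hence
$$\ell(1-2g(u))\le\frac2{5e}<\frac5{12}\log\frac53\le g(u)\log\frac1y .$$
It follows that $\mu(z)\le\{2\ell+\log(1/y)\}^{-1}\le g(u)/\ell=y\mu(u)$.

We next prove (4) when $q\ge p$. Put $\ell_j=-\log p_j$, $x_j=-\log q_j\in[0,\ell_j]$ and $\nu_j=(\log a)/\ell_j$, so that $\sum_j1/\nu_j=1$. Consider
$$f_j(x)=\frac{e^{\nu_jx}-1}{\nu_j(e^{2x}-e^x)} .$$
Since $\nu_j\ge1$,
$$4(\log f_j)''(x)=\sinh^{-2}(x/2)-\nu_j^2\sinh^{-2}(\nu_jx/2)\ge0 .$$
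At the left endpoint, $f_j(0+)=1\le w_j(p)$. At the right endpoint, apply (5) with $u=p_j$ and $z=1/a\le\psi(p_j)$ to get
$$f_j(\ell_j)=ap_j^2\,\mu(1/a)/\mu(p_j)\le a\psi(p_j)=w_j(p).$$
Hence $f_j\le w_j(p)$ on $(0,\ell_j]$. By Jensen's inequality,
$$\frac1{[q]}-1\le\sum_j\frac{e^{\nu_jx_j}-1}{\nu_j}\le\sum_jw_j(p)\frac{1-q_j}{q_j^2}=\sum_j\varphi_j(q_j),$$
which is (4).

For general $q$, write (4) as $a[q\vee p]+[q]\beta(q)\ge1$, where $\beta(q)=\sum_j\varphi_j(q_j)+1-a$. Each $\varphi_j$ is nonincreasing, so $\beta(q)\ge\beta(q\vee p)$. If $\beta(q\vee p)\ge0$, the claim follows from $a[q\vee p]\ge1$. Otherwise $[q]\beta(q)\ge[q\vee p]\,\beta(q\vee p)$, and the claim follows from the case already proved. ∎

**Lemma 9** *In the setting of Section 3.2, let $\alpha_j\ge n_jK_j$. For every core $C$, any maximizer $Q$ of $H-\Omega$ satisfies*
$$\|C\|^2-H(Q)\le\Psi(\alpha).$$

*Proof.* A maximizer exists because $\psi(1-)=\infty$. Rotate the core so that each $Q_j$ is diagonal. To an entry $C_i$, $i=(i_1,\ldots,i_d)$, attach the vector $q(i)$ whose $j$th coordinate is the $i_j$th diagonal entry of $\mathbf I_{k_j}\oplus Q_j$. Then $H(Q)=\sum_iC_i^2[q(i)]$.

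Take $p$ from Lemma 7(i). Below, $x$ runs over the $K_j$ diagonal entries of $Q_j$. Replacing every $x$ by $x\vee p_j$ cannot increase $H-\Omega$, so
$$\sum_iC_i^2\big([q(i)\vee p]-[q(i)]\big)\le\sum_jn_j\sum_x\{\psi(x\vee p_j)-\psi(x)\}.$$
Stationarity in a single entry $x$ shows that the sum of $C_i^2[q(i)]$ over the corresponding slice is $n_jx^2/(1-x)$. This is trivially true for $x=0$. The known directions contribute nothing to the next sum, because $\varphi_j(1)=0$. Thus
$$\sum_iC_i^2[q(i)]\,\varphi_j(q_j(i))=an_j\sum_x\psi(x\wedge p_j).$$
Multiply (4) by $C_i^2$ and sum over $i$. Since $\psi(x\vee p_j)-\psi(x)+\psi(x\wedge p_j)=\psi(p_j)$, we obtain
$$\|C\|^2-H(Q)\le\sum_jn_jK_jw_j(p)\le\Psi(\alpha).\qquad∎$$

### 4.2 Proof of Theorem 1

The statement about (3) is Lemma 7(ii). We prove the two bounds in a form that also serves for Theorem 2. For the CP model, set $K_j=K$.

*Lower bound.* In Section 3.2 take $k_j=0$, $\alpha_j'=n_jK_j$ and $\rho\to0$. Let $\Gamma_j$ be the $K_j\times K_j$ Gram matrix of the mode $j$ unfolding of $C$. Suppose that
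$$\Gamma_j\preceq\frac{T(\alpha')}{K_j}\,\mathbf I\qquad\text{for all }j.\tag{6}$$
By the definition of $T$, we have $T(\alpha')[q]\le\sum_j\alpha'_j\psi(q_j)$ for $q\in[0,1)^d$. Diagonalizing as in Lemma 9 gives, for every $Q$,
$$H(Q)\le\frac1{T(\alpha')}\sum_j\alpha_j'\langle\Gamma_j,\psi(Q_j)\rangle\le\Omega(Q).$$
Also $\|C\|^2\le T(\alpha')\le c_d\sum_j\alpha_j'$. Theorem 4 now gives $J_{\theta_C}(1)\ge\|C\|^2-o(\sum_j\alpha_j')$.

On the other hand, for fixed $t<1$,
$$J_{\theta_C}(1)\le t\|C\|^2+(1-t)\,\mathrm{mmse}_{\theta_C}(t).$$
The prior $M=\sqrt t\,\theta_C$ therefore has Bayes risk
$$t\,\mathrm{mmse}_{\theta_C}(t)\ge t\|C\|^2-o\Big(\sum_j\alpha_j'\Big).\tag{7}$$

Now take $n_j=m_j$, and let $C$ be diagonal with $K$ entries equal to $\{T(\alpha)/K\}^{1/2}$. Then (6) holds, $\|C\|^2=T(\alpha)$, and $\theta_C$ has CP rank $K$. Letting $t\uparrow1$ proves the lower bound.

*Upper bound.* Let $\Theta$ be either model. Fix $\delta\in(0,1/4)$, $L>1$ and $\gamma\in(0,1)$.

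*Step 1: a pilot estimate.* With an independent standard Gaussian tensor $Z$, form
$$Y'=Y+\sqrt{(1-\delta)/\delta}\,Z,\qquad Y''=Y-\sqrt{\delta/(1-\delta)}\,Z .$$
These are independent observations of $M$, with noise variances $1/\delta$ and $1/(1-\delta)$. Choose $\tilde M$ from a countable dense subset of $\Theta$ so that $\|Y'-\tilde M\|^2$ is within one of its infimum. Then
$$\|\tilde M-M\|^2\le2\langle Y'-M,\tilde M-M\rangle+1 .$$
The cone $\Theta-\Theta$ satisfies Lemma 6 with $r=O(D)$. Dudley's entropy bound and Gaussian concentration give
$$\sup_{M\in\Theta}\mathbb E\|\tilde M-M\|^4\le\kappa D^2/\delta^2.\tag{8}$$

*Step 2: the local problem.* Condition on $\tilde M$, and let $\mathcal S$ be the closure of
$$\{M-\tilde M:\ M\in\Theta,\ \|M-\tilde M\|^2\le LD\}.$$
We bound the minimax risk over the compact set $\mathcal S$ based on $Y''-\tilde M$.

Let $V_j$ be a space of dimension $K_j$ containing the mode $j$ fibers of $\tilde M$. The group $\mathcal G=\prod_jO(V_j^\perp)$ fixes $\tilde M$ and preserves $\Theta$, so it preserves $\mathcal S$. The minimax risk over $\mathcal S$ is the supremum of the Bayes risks (see, e.g., Johnstone, 2019, Chapter 4). Since the Bayes risk is concave in the prior, only $\mathcal G$-invariant priors need be considered. Let $X$ have such a law.

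Fix $V_j'\subset V_j^\perp$ of dimension $K_j$. Every $M\in\Theta$ is moved into $\bigotimes_j(V_j\oplus V_j')$ by some element of $\mathcal G$. The members of $\Theta$ in this space form a model $\Theta'$ of the same kind with dimensions $2K_j$, as one sees by projecting their factors. It contains $\tilde M$. It is parametrized by $2\sum_jK_j^2$ variables, plus $\prod_jK_j$ in the Tucker case, and in both cases this number is $o(D)$.

Apply Lemma 6 to $\Theta'-\Theta'$. We obtain a set $\mathcal N$ of cores of squared norm at most $LD$, with $\log|\mathcal N|=o(D)$, whose $\mathcal G$-orbits come within $\gamma\sqrt{LD}$ of every point of $\mathcal S$.

Approximate $X$ by a point on one of these orbits, and apply an independent Haar element of $\mathcal G$ to both. This couples $X$ with a tensor $X'$ such that $\|X-X'\|^2\le\gamma^2LD$. Given a random $C\in\mathcal N$, the tensor $X'$ has the law of $\theta_C$ with $k_j=K_j$ and $n_j=m_j-K_j$. By the chain rule, $J_{X'}(t)$ differs from the average of $J_{\theta_C}(t)$ over $C$ by at most $2\log|\mathcal N|$.

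Put
$$\mathcal J_C(t)=\min_Q\{t(\|C\|^2-H(Q))+\Omega(Q)\}.$$
Lemma 5, and Theorem 4 applied to the core $\sqrt tC$, give
$$|J_X(t)-\mathbb E\mathcal J_C(t)|\le3\gamma LD+o(D),\qquad t\le1 .$$
Use the minimizer at $t=1-2\delta$ as a candidate at $t=1-\delta$. Lemma 9 for the core $\sqrt{1-2\delta}\,C$ then yields
$$\mathcal J_C(1-\delta)-\mathcal J_C(1-2\delta)\le\frac{\delta\,\Psi(\alpha)}{1-2\delta}.$$
Consequently,
$$\mathrm{mmse}_X(1-\delta)\le\frac{J_X(1-\delta)-J_X(1-2\delta)}\delta\le\frac{\Psi(\alpha)}{1-2\delta}+\frac{6\gamma LD}\delta+o(D).\tag{9}$$
The remainder is uniform in $\tilde M$ and in the prior. Hence the right side of (9) bounds the minimax risk over $\mathcal S$.

*Step 3: the estimator.* Let $\hat X$ be a minimax rule over $\mathcal S$, projected onto the ball of radius $\sqrt{LD}$, and set $\hat M=\tilde M+\hat X$. If $\|M-\tilde M\|^2\le LD$, the conditional risk is bounded by (9). Otherwise the loss is at most $4\|M-\tilde M\|^4/(LD)$. By (8),
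$$\sup_{M\in\Theta}\mathbb E\|\hat M-M\|^2\le\frac{\Psi(\alpha)}{1-2\delta}+\frac{6\gamma LD}\delta+\frac{\kappa D}{\delta^2L}+o(D).$$
Averaging $\hat M$ over $Z$ removes the randomization without increasing the risk. After the dimensions tend to infinity, let $\gamma\to0$, then $L\to\infty$, and then $\delta\to0$. ∎

### 4.3 Proof of Theorem 2

The upper bound was proved in Section 4.2. Case (b) follows from Theorem 1, because the Tucker model contains the CP model.

For case (a), take $s_j$ from Lemma 7(i) and fix $\epsilon\in(0,1/2)$. Choose $V_j\subset\mathbb R^{m_j}$ of dimension $\lfloor\epsilon K_j\rfloor$, and put
$$n_j=m_j-\dim V_j,\qquad K_j'=\lfloor\{\epsilon+(1-2\epsilon)s_j\}K_j\rfloor,\qquad K_j''=\lfloor(1-2\epsilon)(1-s_j)K_j\rfloor .$$
By the assumptions in (a), $\bigotimes_{i\ne j}V_i$ eventually contains a subspace $W_j$ of dimension $K_j''$. Let $\mathcal L_j=V_j^\perp\otimes W_j$, with $V_j^\perp$ in mode $j$, and let $\mathcal L_0=\bigotimes_jV_j^\perp$. These $d+1$ spaces are mutually orthogonal.

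Suppose $M_0\in\mathcal L_0$ has mode ranks at most $K_j'$, and $M_j\in\mathcal L_j$ is arbitrary for $j\ge1$. Then $M_0+\cdots+M_d$ has mode $j$ rank at most $K_j'+K_j''+\dim V_j\le K_j$, so it belongs to the model. We put independent priors on the summands, so that their Bayes risks add.

For $j\ge1$, Gaussian priors of growing variance give Bayes risks tending to $\dim\mathcal L_j=n_jK_j''$.

For $M_0$, consider a standard Gaussian $K_1'\times\cdots\times K_d'$ tensor. Its squared norm is $(1+o_P(1))\prod_iK_i'$. The squared operator norm of its $j$th unfolding is $(1+o_P(1))\prod_{i\ne j}K_i'$, because $K_j'=o(\prod_{i\ne j}K_i')$. Rescaling one realization gives a core $C$ that satisfies (6) for the ranks $K_j'$, with $\alpha_j'=n_jK_j'$ and $\|C\|^2=(1-o(1))T(\alpha')$.

By (7), the minimax risk is at least
$$T(\alpha')+\sum_jn_jK_j''-o(D).$$
The function $T$ is increasing and homogeneous of degree one. Lemma 7(i) therefore bounds the last display below by $(1-2\epsilon)\Psi(\alpha)-o(D)$. Let $\epsilon\to0$. ∎

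### 4.4 Proof of Corollary 3

We use the same reduction as Yuan (2011) does for matrices. Multiplying $Y$ in its first mode by $(X^{\mathsf T}X)^{-1/2}X^{\mathsf T}$ gives a sufficient statistic. It follows the canonical model with mean $((X^{\mathsf T}X)^{1/2}\otimes\mathbf I\otimes\cdots\otimes\mathbf I)M$. This change of parameter maps either model onto itself and turns prediction error into squared Frobenius error. ∎

### 4.5 Proof of Theorem 4

Put $b=\|C\|^2+\sum_jn_jK_j$, so that $K_j^2\le\rho b$. Let $C_j$ consist of the last $K_j$ rows of the mode $j$ unfolding of $C$, and let $\Gamma_j=C_jC_j^{\mathsf T}$. Thus $\operatorname{tr}\Gamma_j\le b$. For $d$-tuples of matrices, inequalities hold componentwise and inner products are summed.

*Step 1: an enlarged experiment.* For $t\in[0,1]$ and $h=(h_1,\ldots,h_d)\succeq0$, let $\mathcal Y$ consist of
$$\sqrt t\,\theta_C+Z\qquad\text{and}\qquad U_jh_j^{1/2}+Z_j,\quad j=1,\ldots,d,$$
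with independent standard Gaussian noises. Let $\Lambda$ be the log likelihood ratio of the marginal law of $\mathcal Y$ against pure noise, and put
$$F(t,h)=2\mathbb E\Lambda=t\|C\|^2+\sum_j\operatorname{tr}h_j-2I(U;\mathcal Y).$$
We must show that $|F(1,0)-\max(H-\Omega)|\le\kappa\rho^{1/6}b$.

We use the following facts (Payaró and Palomar, 2009; Reeves, Pfister and Dytso, 2018). Let a bounded random vector $X$ be observed as $S^{1/2}X+Z$, with posterior mean $\bar X$ and posterior covariance $\Sigma$. The function
$$S\mapsto\mathbb EX^{\mathsf T}SX-2I(X;S^{1/2}X+Z)$$
is convex, with gradient $\mathbb E\bar X\bar X^{\mathsf T}$. Its second derivative in a direction $S'$ is $\mathbb E\operatorname{tr}(S'\Sigma S'\Sigma)$. These derivatives extend continuously to singular $S$. Independent observations with matrices $S$ and $S'$ are equivalent to one with $S+S'$, so the gradient is nondecreasing in the semidefinite order.

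Let $\bar U_j=\mathbb E(U_j\mid\mathcal Y)$, and let $U'$ be a conditionally independent copy of $U$ given $\mathcal Y$. It follows that $F$ is jointly convex and that
$$\partial_tF=\mathbb EH(U_1^{\mathsf T}U_1',\ldots,U_d^{\mathsf T}U_d'),\qquad\nabla_{h_j}F=Q_j(t,h):=\mathbb E\bar U_j^{\mathsf T}\bar U_j .$$
Moreover $0\preceq Q_j\preceq\mathbf I$, and $Q$ is nondecreasing in $h$.

At $t=0$ the modes decouple. Write $U_j=G(G^{\mathsf T}G)^{-1/2}$, where $G$ has independent $\mathrm N(0,1/n_j)$ entries. Then
$$\mathbb E(G-U_j)^{\mathsf T}(G-U_j)\preceq\mathbb E(G^{\mathsf T}G-\mathbf I)^2=\frac{K_j+1}{n_j}\,\mathbf I .$$
By Lemma 5, for $0\preceq h\preceq3\Gamma$,
$$|F(0,h)-F_0(h)|\le\kappa\sqrt\rho\,b,\tag{10}$$
where the Gaussian value is
$$F_0(h)=\sum_j\{\operatorname{tr}h_j-n_j\log\det(\mathbf I+h_j/n_j)\}=\max_P\{\langle h,P\rangle-\Omega(P)\}.$$
The last objective is concave and is stationary at $P_j=h_j(n_j\mathbf I+h_j)^{-1}$, which gives the equality.

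*Step 2: an approximate differential equation.* Put $\epsilon_0=\rho^{1/6}$ and $\eta=\rho^{1/3}\le\epsilon_0$. Call a continuous curve $h(\epsilon)$, $0\le\epsilon\le2\epsilon_0$, *admissible* if
$$0\preceq h(\epsilon)\preceq3\Gamma,\qquad h(\epsilon')-h(\epsilon)\succeq(\epsilon'-\epsilon)\Gamma\quad\text{for }\epsilon'>\epsilon .$$
We claim that for every $t$ and every admissible curve,
$$\frac1{\epsilon_0}\int_0^{\epsilon_0}\big|\partial_tF-H(Q)\big|(t,h(\epsilon))\,d\epsilon\le\kappa\rho^{1/6}b.\tag{11}$$

Replace the arguments $U_j^{\mathsf T}U_j'$ of $H$ by $Q_j$ one at a time. Each change has the form $\operatorname{tr}\{C_j^{\mathsf T}(U_j^{\mathsf T}U_j'-Q_j)C_jW\}$, where $W$ has operator norm at most one. Hence $|\partial_tF-H(Q)|\le\sum_j(A_j+B_j)$, where
$$A_j=\mathbb E\|\Gamma_j^{1/2}(U_j^{\mathsf T}U_j'-\bar U_j^{\mathsf T}\bar U_j)\Gamma_j^{1/2}\|_*,\qquad B_j=\mathbb E\|\Gamma_j^{1/2}(\bar U_j^{\mathsf T}\bar U_j-Q_j)\Gamma_j^{1/2}\|_* .$$
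Both will be controlled by $\chi(\epsilon)=\langle\Gamma,Q(t,h(\epsilon))\rangle$, a nondecreasing function with values in $[0,db]$.

To bound $A_j$, put $\Delta=U_j-\bar U_j$ and $\Delta'=U_j'-\bar U_j$, so that
$$U_j^{\mathsf T}U_j'-\bar U_j^{\mathsf T}\bar U_j=\Delta^{\mathsf T}U_j'+\bar U_j^{\mathsf T}\Delta' .$$
Let $\Sigma_j$ be the posterior covariance of the vectorization of $U_j\Gamma_j^{1/2}$. The matrix $\mathbb E(\Delta\Gamma_j\Delta^{\mathsf T}\mid\mathcal Y)$ is the sum of the $K_j$ diagonal blocks of $\Sigma_j$, so its Frobenius norm is at most $\sqrt{K_j}\,\|\Sigma_j\|$. Conditional independence and $\|U_j'U_j'^{\mathsf T}\|=\sqrt{K_j}$ give
$$\mathbb E\big(\|\Gamma_j^{1/2}\Delta^{\mathsf T}U_j'\|^2\mid\mathcal Y\big)\le K_j\|\Sigma_j\| .$$
The same bound holds for $\bar U_j^{\mathsf T}\Delta'\Gamma_j^{1/2}$. The nuclear norm of a product is at most the product of the Frobenius norms, so
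$$A_j\le2\sqrt{bK_j}\,(\mathbb E\|\Sigma_j\|^2)^{1/4}.$$
By admissibility and the monotonicity of $Q$, the lower right derivative of $\chi$ is at least the second derivative of $F$ in the direction $(0,\Gamma)$. That derivative is at least $\mathbb E\|\Sigma_j\|^2$. Therefore $\int_0^{\epsilon_0}\mathbb E\|\Sigma_j\|^2\,d\epsilon\le db$. By Jensen's inequality, the average of $A_j$ is at most
$$\kappa b(\rho/\epsilon_0)^{1/4}\le\kappa\rho^{1/6}b .$$

To bound $B_j$, let $R=\Gamma_j^{1/2}(\bar U_j^{\mathsf T}\bar U_j-Q_j)\Gamma_j^{1/2}$. Take a $1/4$-net $\mathcal P$ of $\{\Pi:0\preceq\Pi\preceq\mathbf I\}$ in operator norm, with $|\mathcal P|\le9^{K_j^2}$. Then
$$\max_{\Pi\in\mathcal P}\langle\Pi,R\rangle\ge\operatorname{tr}R_+-\|R\|_*/4 .$$
Since $\mathbb E\operatorname{tr}R=0$, we have $\mathbb E\operatorname{tr}R_+=B_j/2$. Hence
$$B_j\le4\,\mathbb E\max_{\Pi\in\mathcal P}\langle\Pi,R\rangle.\tag{12}$$

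For $\Pi\in\mathcal P$, put $S=\eta\Gamma_j^{1/2}\Pi\Gamma_j^{1/2}\preceq\eta\Gamma_j$, and add the observation $U_jS^{1/2}+Z_+$ to $\mathcal Y$. Let $\Lambda_\Pi$ be the resulting log likelihood ratio. Then $\mathbb E(\Lambda_\Pi-\Lambda\mid\mathcal Y)$ is the relative entropy of the conditional law of the new observation with respect to the standard Gaussian law. Such an entropy is at least half the squared norm of the mean, so
$$2\mathbb E(\Lambda_\Pi-\Lambda\mid\mathcal Y)\ge\langle S,\bar U_j^{\mathsf T}\bar U_j\rangle .$$
Integrating the gradient of $F$, and using monotonicity and admissibility, also gives
$$2\mathbb E(\Lambda_\Pi-\Lambda)\le\langle S,Q_j(t,h(\epsilon+\eta))\rangle\le\langle S,Q_j(t,h(\epsilon))\rangle+\eta\{\chi(\epsilon+\eta)-\chi(\epsilon)\}.$$
Let $\xi_\Pi=\Lambda_\Pi-\Lambda-\mathbb E(\Lambda_\Pi-\Lambda)$. Combining the last two displays,
$$\langle\Pi,R\rangle\le\frac2\eta\,\mathbb E(\xi_\Pi\mid\mathcal Y)+\chi(\epsilon+\eta)-\chi(\epsilon).\tag{13}$$

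Given $U$, the variable $\xi_\Pi$ is a $\kappa\sqrt b$-Lipschitz function of the Gaussian noises. Indeed, the gradient of each log likelihood ratio is the posterior mean of a signal of squared norm at most $\kappa b$. The conditional law of $\xi_\Pi$ does not depend on $U$, because $\prod_jO(n_j)$ acts transitively on the values of $U$ and preserves the noise law and both likelihood ratios.

Thus $\xi_\Pi$ is sub-Gaussian with variance proxy $\kappa b$, and $\mathbb E\max_\Pi\xi_\Pi\le\kappa K_j\sqrt b$. By (12) and (13), the average of $B_j$ over $[0,\epsilon_0]$ is at most
$$\kappa b\Big(\frac{\sqrt\rho}\eta+\frac\eta{\epsilon_0}\Big)\le\kappa\rho^{1/6}b .$$
This proves (11).

*Step 3: a monotone secant for $H$.* For $0\preceq Q,P\preceq\mathbf I$, define
$$v_j(Q,P)=C_j\Big(\bigotimes_{i<j}(\mathbf I_{k_i}\oplus Q_i)\otimes\bigotimes_{i>j}(\mathbf I_{k_i}\oplus P_i)\Big)C_j^{\mathsf T}.$$
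Then $0\preceq v(Q,P)\preceq\Gamma$, and $v$ is nondecreasing in $Q$. Telescoping gives
$$H(Q)-H(P)=\langle v(Q,P),Q-P\rangle.\tag{14}$$

*Step 4: upper bound for $F(1,0)$.* Apply (11) to the curve $\epsilon\Gamma$ at $t=1$. There is an $\epsilon\le\epsilon_0$ at which $\partial_tF\le H(Q)+\kappa\rho^{1/6}b$, where $Q=Q(1,\epsilon\Gamma)$. By convexity, for every $h\succeq0$,
$$F(1,0)\le F(1,\epsilon\Gamma)\le\partial_tF+\epsilon\langle\Gamma,Q\rangle+F(0,h)-\langle h,Q\rangle .$$
Using (10),
$$F(1,0)\le H(Q)+\min_{0\preceq h\preceq\Gamma}\ \sup_P\{\langle h,P-Q\rangle-\Omega(P)\}+\kappa\rho^{1/6}b .$$
The expression in braces is affine in $h$ and concave in $P$, and $h$ ranges over a compact convex set. We may therefore exchange the two optimizations. For each $P$, choose $h=v(Q,P)$ and use (14). This gives
$$F(1,0)\le\max_P\{H(P)-\Omega(P)\}+\kappa\rho^{1/6}b .$$

*Step 5: lower bound for $F(1,0)$.* Fix $P$ and an integer $N$. Put $t_l=1-l/N$, and define
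$$h^0(\epsilon)=\epsilon\Gamma,\qquad h^{l+1}(\epsilon)=h^l(\epsilon)+\frac1N\,v\big(Q(t_l,h^l(\epsilon)),P\big),\quad0\le l<N .$$
Both $Q$ and $v$ are monotone, and $0\preceq v\preceq\Gamma$. By induction, every curve $h^l$ is admissible.

Let $e_l(\epsilon)$ be the value of $\partial_tF-H(Q)$ at $(t_l,h^l(\epsilon))$. With the dimensions and the core held fixed, Taylor's formula and (14) give
$$F(t_l,h^l)-F(t_{l+1},h^{l+1})=\frac{H(P)+e_l}N-\langle h^{l+1}-h^l,P\rangle+O(N^{-2}),$$
uniformly in $l$ and $\epsilon$. Summing over $l$ and dropping the nonnegative term $\langle h^0,P\rangle$, we get
$$F(1,\epsilon\Gamma)\ge H(P)+F(0,h^N)-\langle h^N,P\rangle-\frac1N\sum_{l<N}|e_l|-O(N^{-1}).$$
By (10),
$$F(0,h^N)-\langle h^N,P\rangle\ge-\Omega(P)-\kappa\sqrt\rho\,b .$$
Also $F(1,\epsilon\Gamma)\le F(1,0)+d\epsilon b$. Average over $\epsilon\in[0,\epsilon_0]$, apply (11) to each $l$, and let $N\to\infty$. We obtain
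$$F(1,0)\ge H(P)-\Omega(P)-\kappa\rho^{1/6}b .$$
Maximizing over $P$ completes the proof. ∎
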